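# Shannon Secrecy for Exact Coded Regression on Bounded Real Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure coded computing over the reals is usually described as a trade-off, in which less leakage requires wider noise and more precision. We determine when this trade-off disappears for linear regression. Suppose the data entries are bounded, and each server stores a $1/k$ fraction of the rows in encoded form and returns an ordinary least squares gradient. We construct a real encoding under which the blocks of any $T$ servers have a law that does not depend on the data, while a weighted sum of any $2k+4T-1$ responses is the exact gradient. This threshold is optimal among straggler-tolerant schemes that decode linearly and, given a secret key, encode all columns independently by the same map. For binary data and a fixed number of servers, the encoding uses a constant expected number of bits per entry, and $4T+1$ servers deliver an integer inner product of length $N$ with $O(\log N)$ expected bits. With at most $4T$ servers and entrywise secret shares of bounded entropy, every zero-error protocol needs $\Omega(N)$ bits.

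## I. Introduction

In coded computing, a central server distributes encoded data to many servers, so that a computation can finish without the slowest of them, the *stragglers* [2]–[4]. The encoding can also hide the data. For linear regression, Charalambides, Mahdavifar, Pilanci and Hero [1] sought a single encoding over $\mathbb R$ that serves both purposes and is cheap to apply. We study a strong form of their requirements:

1. a weighted sum of the responses of the non-stragglers is the *exact* gradient;
2. the blocks held by any $T$ colluding servers are *Shannon secret*, i.e. they carry no information about the data;
3. for a fixed network, encoding takes *linear time*.

The scheme of [1] multiplies the data by a secret orthonormal matrix. Its Shannon secrecy theorem protects the left singular basis, which is assumed to lie in a finite group. As its authors note, the singular values and right singular vectors are exposed.

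The other standard approach is Lagrange coded computing (LCC) [3], which builds on polynomial secret sharing [5], [6]. Over a finite field, LCC is Shannon secret and needs $2k+2T-1$ responses, where each server stores a $1/k$ fraction of the data. Its secrecy comes from uniform noise, which does not exist on $\mathbb R$ or $\mathbb Z$. Real and integer versions use wide noise instead, and have a positive leakage that shrinks as the precision grows [7]–[10]. Related trade-offs have been studied under differential privacy [11].

We show that all three requirements can be met on bounded real data, and we find the exact price: **the collusion parameter $T$ is replaced by $2T$.**

- **Construction (Theorem 2).** There is a Shannon secret real encoding for which any $2k+4T-1$ responses give the exact gradient. With $K$ servers and $p$-bit data, the stored entries are rationals of expected length $O(p+K^2\log K)$, whatever the size of the dataset.
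- **Linear decoding (Theorem 3).** No smaller threshold is possible for a straggler-tolerant scheme that decodes linearly and, given a secret key, encodes all columns independently by the same map. The map may be nonlinear. Below the threshold, a keyless scheme with leakage $\varepsilon$ needs $\Omega(T^{-1}\log(1/\varepsilon))$ bits per entry at some server.
- **Arbitrary decoding (Theorem 4).** For entrywise secret shares of bounded entropy, $4T$ servers need $\Omega(N)$ bits of communication to deliver an integer inner product of length $N$ without error, whatever they compute. With $4T+1$ servers, our construction needs $O(\log N)$ expected bits.

The construction keeps the codewords and the decoder of LCC. It changes the noise, whose law now *depends on the data* and has heavy tails. The main step is Theorem 1, which builds two noise laws whose difference cancels a prescribed shift exactly, on every set of $T$ coordinates at once.

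The closest precedent we know is in probability theory. Simons [12] showed that the expectation of a sum of three non-integrable variables is not determined by their marginals, although that of a sum of two is. Puccetti, Rigo, Wang and Wang [13] showed that three or more variables with fixed marginals can sum to different constants. In our language, these are additive sharings with $T=1$. Chor and Kushilevitz [14] ruled out perfect sharing with countably infinite secret and share domains, and shared real secrets using reduction modulo one. Modular decoding also lets finite-field LCC process integer data. Recovering an inner product of $N$ bits from its residue, however, takes a field with more than $N$ elements, hence about $\log N$ bits per stored symbol.

Our guarantee concerns at most $T$ honest but curious servers, whereas [1] considers an observer of all the blocks. The dependence on $K$ is polynomial but large, and we make no claim of practical speed.

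The paper is organized as follows. Section II gives the model. Section III constructs the noise, and Section IV applies it to regression. Section V gives the converses, and Section VI concludes. The proofs are in the appendices.

## II. Coded Linear Regression

### A. Least Squares and Stragglers

Let $\mathbf A\in[0,1]^{N\times d}$ and $\mathbf b\in[0,1]^N$. Steepest descent for $\|\mathbf A\mathbf x-\mathbf b\|_2^2$ needs the gradient
$$g=2\mathbf A^\top(\mathbf A\mathbf x-\mathbf b).$$
There are $K$ servers, each storing $\tau=N/k$ encoded rows, where $k$ and $\tau$ are positive integers. Any $T\ge1$ servers may collude. We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the maximum norm of a vector, and $\mathrm{TV}$ for total variation distance. Logarithms are in base two.

**Definition 1.** A *column-wise scheme with recovery threshold $q$* operates as follows.

- A secret key $\kappa$ is drawn independently of the data. The scheme is *keyless* if $\kappa$ is constant.
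- Given $\kappa$, one randomized map from $[0,1]^N$ to $(\mathbb R^\tau)^K$ is applied independently to each column of $[\mathbf A\ \mathbf b]$. Server $i$ stores the $i$th components, which form $(\tilde{\mathbf A}_i,\tilde{\mathbf b}_i)$.
- On input $\mathbf x$, server $i$ returns $\tilde g_i=2\tilde{\mathbf A}_i^\top(\tilde{\mathbf A}_i\mathbf x-\tilde{\mathbf b}_i)$.
- For each $I\subseteq[K]$ of size $q$, there are real weights $w_i$, depending only on $I$ and $\kappa$, such that $\sum_{i\in I}w_i\tilde g_i=g$ almost surely, for every dataset and every $\mathbf x$.

The encoding of [1] is a column-wise scheme with $q=K=k$, whose key is the orthonormal matrix. Real LCC with independent noise entries is a keyless column-wise scheme.

### B. Secrecy

**Definition 2.** A scheme has *leakage at most $\varepsilon$* if, for any set of at most $T$ servers and any two datasets, the two joint laws of the blocks stored by these servers are within $\varepsilon$ in total variation. It is *Shannon secret* if this holds with $\varepsilon=0$.

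This definition concerns the stored blocks. The iterates $\mathbf x$ are treated in Subsection IV-C.

### C. Two Shares and Three Shares

A real secret cannot be the sum of two shares that each hide it.

**Lemma 1.** *Let $X_0,X_0',X_1,X_1'$ be random vectors with $X_0+X_0'=0$ and $X_1+X_1'=s$, for a constant $s$. If $\mathrm{TV}(X_0,X_1)\le\varepsilon$ and $\mathrm{TV}(X_0',X_1')\le\varepsilon$, then $\mathrm{TV}(X_0,X_0+s)\le2\varepsilon$. If $\varepsilon=0$, then $s=0$.*

Indeed, $X_0+s=s-X_0'$ is within $\varepsilon$ of $s-X_1'=X_1$, which is within $\varepsilon$ of $X_0$. No probability law is invariant under a nonzero translation.

Three shares behave differently, as an example of the kind given in [13] shows. Let $Z=2^j$ with probability $2^{-j-1}$, for $j\ge0$. Share the secret $0$ as $(Z,Z,-2Z)$. Share the secret $1$ as $(2Z,1,-2Z)$ or $(1,2Z,-2Z)$, according to a fair coin. The shares sum to the secret, and each has the same law in both cases.

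Regression requires the joint law of every $T$ shares to be fixed. It also requires the shares to lie in a code that supports multiplication and erasures.

## III. Noise That Absorbs a Shift

Let $\mathcal C\subseteq\mathbb Q^K$ be an MDS code of dimension $2T$. That is, any $2T$ coordinates can be prescribed freely and determine the codeword. For $J\subseteq[K]$ of size $2T$ and $i\in J$, let $u^{J,i}$ be the codeword equal to $1$ at $i$ and to $0$ on $J\setminus\{i\}$.

Fix a shift $v\in\mathbb Z^K$. Let $\Gamma\ge2$ be an integer such that $\|v\|\le\Gamma$ and all entries of all $u^{J,i}$ lie in $\Gamma^{-1}\mathbb Z\cap[-\Gamma,\Gamma]$. Throughout, $\alpha\in(0,1)$ is fixed, and implied constants may depend on it.

**Theorem 1.** *There are random codewords $Z_0,Z_1\in\mathcal C$ with the following properties.*

1. *The vectors $Z_0$ and $v+Z_1$ have the same joint law on every set of at most $T$ coordinates.*
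2. *For $a\in\{0,1\}$ and every integer $t\ge0$,*
$$\mathbb E\|Z_a\|^\alpha\le2^{O(T(K+\log\Gamma))},\qquad \Pr\big[\Gamma^{2t+4}Z_a\notin\mathbb Z^K\big]\le2^{-t}.$$
3. *Given a generator matrix consisting of vectors $u^{J,i}$, each $Z_a$ can be sampled exactly from fair coins in expected time $\mathrm{poly}(K,\log\Gamma)$.*

The proof starts from wide uniform noise, which hides $v$ approximately. The remaining defect on a set $S$ of servers is cancelled by a signed measure on $\mathcal C$. We spread this correction along codewords that vanish on $S$, so that it is almost invisible to any other coalition $U$ not containing $S$. This uses the freedom to prescribe a codeword on $S\cup U$, which is why the dimension is $2T$.

The corrections create new defects, with less mass and at larger scales. We cancel these in turn, and the series converges. A final convolution makes the resulting measure nonnegative.

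## IV. Shannon Secret Encodings

### A. The Straggler-Tolerant Scheme

Assign the nodes $1,\dots,K$ to the servers and $K+1,\dots,K+k$ to the data. Let
$$\mathcal C=\big\{(f(1),\dots,f(K)):\ f\in\mathbb Q[z],\ \deg f<k+2T,\ f(K+1)=\dots=f(K+k)=0\big\}.$$
For $l\in[k]$, let $v^{(l)}$ list the values at $1,\dots,K$ of the polynomial of degree less than $k$ that is $1$ at $K+l$ and $0$ at the other data nodes. Let $Z_0^{(l)},Z_1^{(l)}$ be given by Theorem 1 for $\mathcal C$ and $v^{(l)}$.

> **Algorithm 1: Shannon secret encoding**
>
> Split $[\mathbf A\ \mathbf b]$ into $k$ blocks of $\tau$ rows. Independently for each position within a block:
>
> 1. Let $a_1,\dots,a_k$ be the entries of the blocks at that position. Write $a_l=\sum_{j\ge0}2^{-j}a_{l,j}$ in binary.
> 2. For each $(l,j)$, draw an independent copy $Z_{l,j}$ of $Z^{(l)}_{a_{l,j}}$.
> 3. Set $c=\sum_{l}\sum_j2^{-j}\big(a_{l,j}v^{(l)}+Z_{l,j}\big)$, and store $c_i$ at that position on server $i$.
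>
> If the data are known to be *$p$-bit*, meaning that $a_{l,j}=0$ for $j\ge p$, use only the terms with $j<p$.

**Theorem 2.** *Let $K\ge2k+4T-1$. On data with entries in $[0,1]$, Algorithm 1 is a keyless, Shannon secret, column-wise scheme with recovery threshold $2k+4T-1$. Each stored entry satisfies $\mathbb E|c_i|^\alpha\le2^{O(K^2\log K)}$.*

*On $p$-bit data, the truncated version has the same properties, and in addition:*

1. *each stored entry is a rational number of expected length $O(p+K^2\log K)$;*
2. *the expected encoding time is $Nd\cdot\mathrm{poly}(K,p)$;*
3. *for fixed $K$ and $p$, each entry of $\tilde{\mathbf A}_i^\top[\tilde{\mathbf A}_i\ \tilde{\mathbf b}_i]$ has expected length $O(\log N)$.*

Any known bounded interval can replace $[0,1]$. For an entry $\beta+\beta'a$ with $a\in[0,1]$, use $\beta'$ times the noise for $a$. If the stored entries are rounded to floating point, secrecy remains exact, because rounding is a function of the entry. Only the accuracy of the gradient is affected.

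### B. An Orthonormal Scheme

When all servers respond, the orthonormal encoding of [1] can itself be made Shannon secret. Append $2T$ noise blocks to the $k$ data blocks, and mix them with a public orthonormal matrix. Give the noise blocks to $2T$ further servers, whose gradients are subtracted.

**Proposition 1.** *On data with entries in $[0,1]$, there is a keyless, Shannon secret, column-wise scheme of this form with $q=K=k+4T$. All its decoding weights are $\pm1$.*

For comparison, secure matrix multiplication without stragglers is possible over finite fields with $k+2T$ servers [15].

### C. Hiding the Iterates, and Other Computations

The iterates of steepest descent depend on the data, so broadcasting them reveals information. One remedy is for each server to return $\tilde{\mathbf A}_i^\top[\tilde{\mathbf A}_i\ \tilde{\mathbf b}_i]$ once. The same weights then give $\mathbf A^\top\mathbf A$ and $\mathbf A^\top\mathbf b$, and the servers see only their blocks. Another remedy is to encode the iterates.

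**Corollary 1.** *Let $F$ be a polynomial map of total degree $D$. Its values on $k$ blocks of bounded real data can be decoded linearly from any $D(k+2T-1)+1$ servers, with Shannon secrecy against $T$ servers. In particular:*

1. *A bounded real number can be shared so that any $T$ shares reveal nothing and any $2T+1$ reconstruct it linearly.*
2. *A fixed number of steps of steepest descent, projected onto a public box, can be run with recovery threshold $3k+6T-2$, so that everything received by any $T$ servers is independent of the data.*

By Lemma 1, the number $2T+1$ in the first statement cannot be reduced.

## V. Optimality of the Thresholds

### A. Linear Decoding

**Theorem 3.** *The following hold for column-wise schemes, even if the data are restricted to be binary.*

1. *A Shannon secret scheme satisfies*
$$q\ge2k+4T-1\quad\text{if }K>q,\qquad\qquad K\ge k+4T\quad\text{if }K=q.\tag{1}$$
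2. *In a Shannon secret scheme, some stored entry has infinite absolute mean.*
3. *If a keyless scheme violates (1) and has leakage at most $\varepsilon\in(0,1/2)$, then on the zero dataset some server's block has entropy at least $\frac1{4T}\log\frac1{2\varepsilon}$ bits per entry.*

Here a non-discrete law has infinite entropy. The thresholds of Theorem 2 and Proposition 1 are therefore optimal, and so is the range $\alpha<1$. In particular, no distribution of the orthonormal matrix in [1] satisfies Definition 2 with $\varepsilon=0$, even for $T=1$.

The proof first shows that a secret key cannot help. A dimension count, of the type used for linear codes in [16], [17], then finds $2T$ servers that determine a linear function of a column. We split them into two coalitions and apply Lemma 1.

### B. Arbitrary Decoding

We now drop all assumptions on how the servers compute and how the result is decoded. An *entrywise encoder* is a randomized map from one bit to $q$ shares. It is applied independently to all entries of $a,a'\in\{0,1\}^N$. The $q$ servers then broadcast messages, in any number of rounds and with shared coins. The transcript and the coins must determine the integer $\langle a,a'\rangle$ without error. This is the task of computing one coordinate of the gradient at $\mathbf x=0$.

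**Theorem 4.** *For all $T$, $q\le4T$ and $h<\infty$, there is $c>0$ with the following property. Consider an entrywise encoder in which each share of a uniform bit has entropy at most $h$, and any $T$ shares of the bits $0$ and $1$ are within $c$ in total variation. Then, for every $N$, the transcript of every zero-error protocol has entropy at least $cN$ on uniform inputs.*

Theorem 2, with $k=p=1$, gives an entrywise encoder for $q=4T+1$ with bounded entropy, zero leakage and expected communication $O(\log N)$. So one additional server reduces the communication exponentially.

In the proof, Lemma 1 yields a cycle of possible encodings along which the secret has a nonzero alternating sum. We embed two such cycles in the inputs and bound a discrepancy. The servers are eliminated in stages, in the spirit of Babai, Nisan and Szegedy [18].

## VI. Concluding Remarks and Future Work

On bounded real data, exact linear decoding and Shannon secrecy are compatible. For straggler-tolerant column-wise schemes, this happens precisely from the threshold $2k+4T-1$ onward.

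The overhead of $O(K^2\log K)$ bits per entry is probably far from optimal. Reducing it is related to the conditioning of real polynomial codes [19]. We also leave open whether Theorem 4 extends to protocols with bounded error, or to encoders that process a whole column at once.

## Appendix A: Proofs of Section III

### A. Notation

We work with absolutely summable signed measures on $\mathbb Q^K$. Write $\delta_x$ for a point mass, $*$ for convolution, and $\pi_U\nu$ for the marginal of $\nu$ on the coordinates $U$. Write $\nu\equiv\nu'$ if $\pi_U\nu=\pi_U\nu'$ whenever $|U|\le T$. This relation is preserved by sums, convolutions and $\ell_1$ limits. Let $\mathcal U$ be the family of nonempty subsets of $[K]$ of size at most $T$.

Define
$$\Delta_U(x)=\mathop{*}_{i\in U}(\delta_{x_ie_i}-\delta_0),\qquad H_U(\nu)=\sum_x\nu(x)\Delta_U(x).$$
The measure $H_U(\nu)$ depends only on $\pi_U\nu$. Expanding a product gives $\delta_x=\sum_{U\subseteq[K]}\Delta_U(x)$. A marginal of $\Delta_U(x)$ vanishes if it omits an index of $U$, so $\Delta_U(x)\equiv0$ when $|U|>T$. Hence, for $\nu$ of total mass zero,
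$$\nu\equiv\sum_{U\in\mathcal U}H_U(\nu).\tag{2}$$
This is a form of the Hoeffding decomposition.

A *representation* of $\nu$ *of weight $\gamma$* is a random pair $(W,Y)$ with $|W|\le\gamma$ and $\nu=\mathbb E[W\delta_Y]$. To represent a convolution, take independent representations, multiply the $W$'s and add the $Y$'s. If $(W,Y)$ represents any measure with the same $U$-marginal as $\nu$, then
$$H_U(\nu)=\mathbb E[W\Delta_U(Y)].\tag{3}$$

Fix the constants
$$L=(4^{K+1}K^3\Gamma^2)^{\lceil1/(1-\alpha)\rceil},\qquad M=4\cdot8^KK^2\Gamma^2L^T,$$
$$\eta=K\Gamma/L,\qquad\theta=4^K\eta,\qquad R=2K^2\Gamma L.$$
They satisfy $1/L\le\eta\le1$ and
$$\theta\le\theta R^\alpha\le2\cdot4^KK^3\Gamma^2L^{\alpha-1}\le\tfrac12.\tag{4}$$

### B. One Correction Step

For $|J|=2T$, a nonempty $P\subseteq J$ and an integer $m\ge1$, let $B(J,P,m)$ be the law of $\sum_{r\in P}t_ru^{J,r}$, where the $t_r$ are independent and uniform on $\Gamma^{-1}\mathbb Z\cap[-m,m]$.

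**Lemma 2.** *Let $w=\sum_{r\in P}w_ru^{J,r}$, with $w_r\in\Gamma^{-1}\mathbb Z\cap[-m,m]$. Then $(\delta_w-\delta_0)*B(J,P,m)$ has a representation of weight $K\max_r|w_r|/m$, whose points lie in $\Gamma^{-2}\mathbb Z^K$ and have norm at most $2K\Gamma m$.*

*Proof.* Shift one coefficient at a time. This writes the measure as a telescoping sum of $|P|$ terms. In the term for $r$, a uniform law on $n=2\Gamma m+1$ grid points is moved by $n_r=\Gamma|w_r|$ steps. The difference is $n_r/n$ times the uniform law on the points gained, minus $n_r/n$ times the uniform law on the points lost.

Choose $r$ and one of these two laws uniformly, sample the corresponding point, and set $W=\pm2|P|n_r/n$. If $n_r=0$, return $(0,0)$. Then $|W|\le K|w_r|/m$. All coefficients of the point lie in $\Gamma^{-1}\mathbb Z\cap[-2m,2m]$, which gives the remaining claims. ∎

For $S\in\mathcal U$, extend $S$ to a set $J$ of size $2T$ by adding the smallest available indices. For $y\in\mathbb Q^K$ and $i\in S$, let $\phi_i$ be the image of
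$$(\delta_{u^{J,i}}-\delta_0)*B(J,J\setminus S,L)$$
under multiplication by $y_i$. Put $\Phi_S(y)=\mathop{*}_{i\in S}\phi_i$. This measure is supported on $\mathcal C$ and has total mass zero. Each $\phi_i$ is a difference of two probability laws, so it has a representation of weight $2$. Hence $\Phi_S(y)$ has one of weight $2^T$.

**Lemma 3.** *We have*
$$\Delta_S(y)\equiv\Phi_S(y)-\sum_{U\in\mathcal U,\ U\not\subseteq S}H_U(\Phi_S(y)).\tag{5}$$
*For each $U\in\mathcal U$, some measure with the same $U$-marginal as $\Phi_S(y)$ has a representation of weight $2^T\eta^{|S\setminus U|}$.*

*The points of these representations, and of that of $\Phi_S(y)$, have norm at most $R\|y\|$. If $y\in\Gamma^{-j}\mathbb Z^K$, they lie in $\Gamma^{-j-2}\mathbb Z^K$.*

*Proof.* The points of $B(J,J\setminus S,L)$ vanish on $S$, and $u^{J,i}$ equals $e_i$ on $S$. Therefore $\pi_S\Phi_S(y)=\pi_S\Delta_S(y)$. For $U\subsetneq S$, the $U$-marginal is zero, so $H_U(\Phi_S(y))=0$. For $U=S$, expand $\Delta_S(y)$ into point masses. Every term except the one that equals $y$ on $S$ has a zero coordinate in $S$, and contributes nothing to $H_S$. So $H_S(\Phi_S(y))=\Delta_S(y)$, and (2) gives (5).

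Now fix $U\in\mathcal U$ and $i\in S\setminus U$. Since $|S\cup U|\le2T$, we can choose $J'\supseteq S\cup U$ of size $2T$. Let
$$w=u^{J,i}-u^{J',i}.$$
This codeword vanishes on $S$ and equals $u^{J,i}$ on $U$. Its coefficients on $J\setminus S$ are $w_r=-u_r^{J',i}\in\Gamma^{-1}\mathbb Z\cap[-\Gamma,\Gamma]$. Replacing $\delta_{u^{J,i}}$ by $\delta_w$ in $\phi_i$ preserves its $U$-marginal. By Lemma 2, the new factor has a representation of weight $\eta$.

Make this replacement for every $i\in S\setminus U$, and use weight $2$ for the other factors. Each of the at most $K$ factors contributes $y_i$ times a point of $\Gamma^{-2}\mathbb Z^K$ of norm at most $2K\Gamma L$. This proves the last two claims. ∎

### C. A Signed Solution

Let $J_0=[2T]$ and $B=B(J_0,J_0,M)$.

**Lemma 4.** *There is a signed measure $\sigma$ on $\mathcal C$, of total mass zero, such that $B+\sigma\equiv\delta_{-v}*B$. It has a representation $(W,Y)$ of weight $2^{-K-1}$ in which*
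$$Y\in\mathcal C\cap\Gamma^{-2n-4}\mathbb Z^K,\qquad\|Y\|\le2K\Gamma MR^{n+1},$$
*where $n$ is a random integer with $\Pr[n=j]=(1-\theta)\theta^j$ for $j\ge0$.*

*Proof.* Let $\nu=(\delta_{-v}-\delta_0)*B$. We define a chain of triples $(W_j,S_j,y_j)$.

*Start.* Choose a uniform subset $U\subseteq[K]$. If $U\notin\mathcal U$, start from $(0,\{1\},0)$. Otherwise choose $J'\supseteq U$ of size $2T$, and put $w=-\sum_{i\in U}v_iu^{J',i}$. This codeword equals $-v$ on $U$. Its entries lie in $\Gamma^{-1}\mathbb Z$ and have absolute value at most $K\Gamma^2$.

Use Lemma 2 to draw a representation $(W',Y')$ of $(\delta_w-\delta_0)*B$, and start from $(2^KW',U,Y')$. By (2) and (3),
$$\nu\equiv\mathbb E[W_0\Delta_{S_0}(y_0)],\qquad|W_0|\le2^KK^2\Gamma^2/M.$$
Also, $y_0\in\Gamma^{-2}\mathbb Z^K$ and $\|y_0\|\le2K\Gamma M$.

*Step.* Choose a new uniform subset $U$. If $U\notin\mathcal U$ or $U\subseteq S_j$, move to $(0,S_j,y_j)$. Otherwise draw $(W',Y')$ from Lemma 3, for $S_j$, $y_j$ and $U$, and move to $(-2^KW_jW',U,Y')$. By (3) and (5),
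$$\mathbb E[W_j\Delta_{S_j}(y_j)]\equiv\mathbb E[W_j\Phi_{S_j}(y_j)]+\mathbb E[W_{j+1}\Delta_{S_{j+1}}(y_{j+1})].\tag{6}$$

*Decay.* If $W_j\ne0$, each of the first $j$ steps added an index to the current set. The set never has more than $T$ elements, so there were at least $j-T$ removals in total. Each removal contributes a factor of at most $\eta$, and the other factors contribute at most $4^K$ per step. Thus
$$|W_j|\le\frac{2^KK^2\Gamma^2}{M}\,4^{Kj}\eta^{j-T}\le\frac{2^KK^2\Gamma^2L^T}{M}\,\theta^j=4^{-K-1}\theta^j.\tag{7}$$

The measures $\Delta_S(y)$ and $\Phi_S(y)$ have $\ell_1$ norm at most $2^T$. So we may sum (6) over $j$, and the remainder tends to zero. This gives
$$\nu\equiv\sigma:=\sum_{j\ge0}\mathbb E[W_j\Phi_{S_j}(y_j)].$$
Each term is supported on $\mathcal C$ and has total mass zero.

To represent $\sigma$, draw $n$ independently, run the chain for $n$ steps, and draw a representation $(W'',Y)$ of $\Phi_{S_n}(y_n)$. Set
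$$W=\frac{W_nW''}{(1-\theta)\theta^n}.$$
By (4) and (7), $|W|\le2\cdot2^T\cdot4^{-K-1}\le2^{-K-1}$. The bounds on $Y$ follow by applying Lemma 3 a total of $n+1$ times. ∎

### D. Proof of Theorem 1

Let $\lambda$ be the law of $Y$ in Lemma 4. Define
$$\rho=\sum_{m\ge0}2^{-m-1}\lambda^{*m},\qquad\nu_0=B*B*\rho,\qquad\nu_1=B*(B+\sigma)*\rho.$$
These measures are supported on $\mathcal C$, and $\nu_0$ is a probability law. By Lemma 4,
$$\delta_v*\nu_1\equiv\delta_v*B*\delta_{-v}*B*\rho=\nu_0.$$
Property 1 therefore holds for $Z_a\sim\nu_a$, once we show that $\nu_1$ is a probability law.

Since $\rho=\frac12\delta_0+\frac12\lambda*\rho$, we have
$$\nu_1=\tfrac12B*B+\tfrac12\zeta*\rho,\qquad\text{where}\quad\zeta=B*B*\lambda+2B*\sigma.\tag{8}$$
The uniform law on a symmetric integer interval is pointwise at most twice its convolution with itself. Applying this to each of the $2T$ coefficients gives $B\le2^{2T}B*B$. So the ratio $\psi=B/(B*B)$ is at most $2^K$ on the support of $B*B$.

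Let $X\sim B*B$ be independent of $(W,Y)$. Then
$$\zeta=\mathbb E\big[(1+2W\psi(X))\,\delta_{X+Y}\big].\tag{9}$$
The factor $1+2W\psi(X)$ lies in $[0,2]$. Its mean is one, because $\mathbb EW$ is the total mass of $\sigma$. Hence $\zeta$ and $\nu_1$ are probability laws. Moreover $\zeta\le2B*B*\lambda$, so $\nu_1\le2\nu_0$.

For property 2, note that a sample of $\nu_0$ is the sum of two samples of $B$ and an independent number of samples of $\lambda$. This number has mean one. By (4), $\mathbb ER^{\alpha n}\le2$. Subadditivity of $s\mapsto s^\alpha$ and a union bound give
$$\mathbb E\|Z_0\|^\alpha\le4(2K\Gamma MR)^\alpha,\qquad\Pr[\Gamma^{2t+4}Z_0\notin\mathbb Z^K]\le\theta^{t+1}\le2^{-t-1}.$$
The bounds for $Z_1$ are at most twice as large, and $\log(K\Gamma MR)=O(T(K+\log\Gamma))$.

For property 3, all the choices above have rational probabilities. Running the chain for $n$ steps takes expected time $\mathrm{poly}(K,\log\Gamma,n)$, and $n$ has a geometric tail. So $(W,Y)$, $\rho$ and $\nu_0$ can be sampled in expected polynomial time. By (9), we can sample $\zeta$ by accepting $X+Y$ with probability $(1+2W\psi(X))/2$, which takes two trials on average. Finally, (8) gives a sampler for $\nu_1$. ∎

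## Appendix B: Proofs of Section IV

*Proof of Theorem 2.* By interpolation, $\mathcal C$ is MDS of dimension $2T$. We check that $\Gamma=n!$ is admissible, where $n=K+k$. Each entry of $u^{J,i}$ or $v^{(l)}$ has the form $\prod_s(r-s)/(i-s)$, with $r,i\in[n]$ and $s$ ranging over a subset of $[n]\setminus\{i\}$. The numerator has absolute value at most $n!$. The denominator divides $(i-1)!(n-i)!$, which divides $n!$. The vector $v^{(l)}$ is integral, since a polynomial of degree less than $k$ that is integral at $k$ consecutive integers is integral at all integers. Thus $\log\Gamma=O(K\log K)$.

*Convergence and moments.* By Theorem 1, the expected sum of the $\alpha$th powers of the norms of the terms of $c$ is $2^{O(K^2\log K)}$. So the series converges absolutely almost surely, and subadditivity gives the moment bound.

*Secrecy.* Fix a set $S$ of at most $T$ servers. The restrictions to $S$ of the vectors $a_{l,j}v^{(l)}+Z_{l,j}$ are independent. By Theorem 1, their laws do not depend on the digits. The stored entries on $S$ are a fixed function of these vectors, and different positions are independent.

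*Decoding.* The vector $c$ is $\sum_la_lv^{(l)}$ plus an element of the real span of $\mathcal C$. Hence $c_i=f(i)$ for a real polynomial $f$ of degree less than $k+2T$ with $f(K+l)=a_l$. It follows that $\tilde g_i=G(i)$ for a vector polynomial $G$ of degree at most $2(k+2T-1)$, and that $G(K+l)$ is the gradient of the $l$th data block. Interpolation expresses $g=\sum_lG(K+l)$ as a fixed linear combination of any $2k+4T-1$ responses.

*Length and time.* For $p$-bit data, $c$ uses $kp$ samples. Its denominators divide $2^p\Gamma^{2t+4}$, except with probability $kp\,2^{-t}$. Their expected length is therefore
$$O\big(p+K\log K\cdot\log(2kp)\big)=O(p+K^2\log K).$$
Jensen's inequality and the moment bound give $\mathbb E\log(1+|c_i|)=O(K^2\log K)$. This proves statement 1. Statement 2 follows from the sampling time in Theorem 1.

An entry of $\tilde{\mathbf A}_i^\top[\tilde{\mathbf A}_i\ \tilde{\mathbf b}_i]$ is a sum of $\tau$ products, involving at most $2Np$ samples. For fixed $K$ and $p$, the same two bounds show that the common denominator and the largest magnitude of these samples have expected length $O(\log N)$. This proves statement 3. ∎

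*Proof of Proposition 1.* Let $n=k+2T$. Each square minor is an analytic function on the connected group $SO_n(\mathbb R)$, and is nonzero at some signed permutation matrix in that group. Rational points are dense in the group, by the Cayley transform. So there is a rational orthonormal matrix $\boldsymbol\Pi$ with no vanishing square minor.

For $a\in\mathbb R^k$ and $r\in\mathbb R^{2T}$, put
$$c(a,r)=\Big(\boldsymbol\Pi\begin{bmatrix}a\\r\end{bmatrix},\ r\Big)\in\mathbb R^{k+4T}.$$
The rational vectors $c(0,r)$ form an MDS code of dimension $2T$. Run Algorithm 1 with this code and $v^{(l)}=c(e_l,0)$. Theorem 1 applies to a rational shift after rescaling, so secrecy follows as before. The output has the form $c(a,r)$. For two such vectors,
$$\sum_{i\le n}c_ic_i'-\sum_{i>n}c_ic_i'=\langle a,a'\rangle.$$
Hence $\sum_{i\le n}\tilde g_i-\sum_{i>n}\tilde g_i=g$. ∎

*Proof of Corollary 1.* Apply $F$ to the blocks produced by Algorithm 1. The responses are values of a polynomial of degree at most $D(k+2T-1)$, whose values at the data nodes are the desired ones. The first statement is the case $k=D=1$.

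For the second, encode $k$ copies of the current iterate with fresh randomness at every step. The gradient has degree three in the data and the iterate together. Given the data and all earlier randomness, the new shares of any $T$ servers have a fixed law. So the whole sequence of their shares has a fixed law. ∎

## Appendix C: Proofs of Section V

### A. Proof of Theorem 3

Let $\mu_{\kappa,a}$ be the law of the encoding $c=(c_1,\dots,c_K)$ of $a\in\{0,1\}^N$, given the key. We use datasets whose first column is $a$, whose label vector is $a'$, and whose other columns are zero. Let $c$ and $c'$ be the encodings of $a$ and $a'$.

**Removing the key.** Suppose the scheme is Shannon secret. Fix $|S|\le T$ and a Borel set $E$, and put $F_a(\kappa)=\mu_{\kappa,a}(c_S\in E)$. By conditional independence,
$$\mathbb E[F_aF_{a'}]=\Pr[c_S\in E,\ c_S'\in E].$$
The right side does not depend on $(a,a')$, so $\mathbb E(F_a-F_{a'})^2=0$. Let $E$ range over rational boxes. We conclude that for almost every key, all marginals of $\mu_{\kappa,a}$ on at most $T$ servers are independent of $a$.

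**Linearizing.** Correctness at $\mathbf x=0$ gives, for each decoding set $I$ and its weights,
$$\sum_{i\in I}w_i\langle c_i,c_i'\rangle=\langle a,a'\rangle\tag{10}$$
almost surely. For almost every key, this holds for all binary $a,a'$ and, by continuity, for all $c,c'$ in the respective supports. Fix such a key. In the Shannon secret case, let it also satisfy the conclusion of the previous step. By bilinearity, (10) holds on $V\times V$, where
$$V=\operatorname{span}\{(a,c):a\in\{0,1\}^N,\ c\in\operatorname{supp}\mu_{\kappa,a}\}.$$

For $U\subseteq[K]$, let $V_U=\{(a,c)\in V:c_U=0\}$. Let $r_U$ be the codimension in $\mathbb R^N$ of the projection of $V_U$ onto its first component.

**Lemma 5.** *If (1) fails, then $r_U\ge\tau/4$ for some $U$ with $|U|\le2T$.*

*Proof.* Let $J=[q+1]$ if $K>q$, and $J=[K]$ otherwise. Choose disjoint $U,U'\subseteq J$, each of size at most $2T$, with the largest possible union. Put $J'=J\setminus(U\cup U')$. The bilinear form $\langle a,a'\rangle$ on $V_U\times V_{U'}$ has rank
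$$m_0\ge N-r_U-r_{U'}.$$
For these pairs and $I\subseteq J$, only the servers in $J'$ contribute to (10).

If $K=q$, then $|J'|\le k-1$. Hence $m_0\le N-\tau$, and $r_U+r_{U'}\ge\tau$.

If $K>q$, then $|J'|\le2k-1$. Let $\mathcal W$ be the affine space of all $w\in\mathbb R^{J'}$ with $\sum_{i\in J'}w_i\langle c_i,c_i'\rangle=\langle a,a'\rangle$ on $V_U\times V_{U'}$. It is nonempty, so fix $w\in\mathcal W$. For each $i\in J'$, decoding from $J\setminus\{i\}$ gives an element of $\mathcal W$ that vanishes at $i$. Hence a generic vector $z$ in the linear space $\mathcal W-w$ has a support $P$ that contains the support of $w$.

Let $E$ and $E'$ be the restrictions of $V_U$ and $V_{U'}$ to the servers in $P$. They are orthogonal under the nondegenerate form $\sum_{i\in P}z_i\langle c_i,c_i'\rangle$, so $\dim E+\dim E'\le\tau|P|$. Using $w$, the form $\langle a,a'\rangle$ factors through $E\times E'$, so both dimensions are at least $m_0$. Thus $2m_0\le2N-\tau$, and $r_U+r_{U'}\ge\tau/2$. ∎

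Suppose (1) fails. Take $U$ from Lemma 5, and let $m=r_U\ge1$. There is a linear surjection $\Lambda:\mathbb R^N\to\mathbb R^m$ with $\Lambda a=0$ on $V_U$. On $V$, the vector $\Lambda a$ is therefore a linear function of $c_U$. Split $U$ into sets $S,S'$ of size at most $T$. Then
$$\Lambda a=X(c_S)+X'(c_{S'})\tag{11}$$
for linear maps $X$ and $X'$.

**Statement 1.** Apply Lemma 1 to (11), with $a=0$ and with $a=e_j$, where $\Lambda e_j\ne0$. Shannon secrecy forces $\Lambda e_j=0$, a contradiction.

**Statement 2.** If all stored entries were integrable, we could choose the key so that their conditional means are finite. These means would not depend on $a$. Taking conditional expectations in (10) would show that $\langle a,a'\rangle$ is constant, which is false.

**Statement 3.** Let $X$ now denote $X(c_S)$ for $a=0$. We may assume that it is discrete. Choose $m$ linearly independent vectors among the $\Lambda e_j$, and use them as a basis of $\mathbb R^m$. By Lemma 1, a unit shift in any coordinate changes the law of $X$ by at most $2\varepsilon$.

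A discrete law on $\mathbb R$ differs from its unit shift, in total variation, by at least its largest atom. This is because, along the integer translates of that atom, the probabilities tend to zero in both directions. So the largest atom of $X_j$ given the other coordinates $X_{-j}$ has mean at most $2\varepsilon$. By Jensen's inequality, $H(X_j\mid X_{-j})\ge\log\frac1{2\varepsilon}$. Therefore
$$\sum_{i\in S}H(c_i)\ge H(X)\ge\sum_{j=1}^mH(X_j\mid X_{-j})\ge\frac\tau4\log\frac1{2\varepsilon}.$$
Since $|S|\le T$, each $c_i$ has $\tau$ entries, and the columns are independent, the claim follows. ∎

### B. Proof of Theorem 4

Consider a bipartite cycle with edge set $\mathcal E$ of size $2m$, where $m=1$ means two parallel edges. Each edge $e$ has a left endpoint $x(e)$, a right endpoint $y(e)$ and an integer label $a(e)$. Call the cycle *unbalanced* if the alternating sum $\chi$ of its labels is nonzero. For a tuple of edges, $x$ and $y$ are applied coordinatewise.

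**Lemma 6.** *Let $\mathcal E$ and $\mathcal E'$ be unbalanced cycles. There is $c_0>0$ such that the following holds for every $n$. Let $(s,t)$ be uniform on $\mathcal E^n\times\mathcal E'^n$. Consider an event with indicator*
$$f_1(x(s),t)\,f_2(y(s),t)\,f_3(s,x(t))\,f_4(s,y(t)),$$
*where each $f_i$ takes values in $\{0,1\}$. If $F=\sum_ja(s_j)a(t_j)$ is constant on this event, then its probability is at most $2^{-c_0n}$.*

*Proof.* For $g:\mathcal E^n\to\mathbb C$, define the matrix
$$A_g(x,y)=2^{-n}\sum_{s:\,x(s)=x,\ y(s)=y}g(s).$$
For functions $f,f'$ bounded by one in absolute value,
$$\big|\mathbb E_s[g(s)f(x(s))f'(y(s))]\big|=m^{-n}|f^\top A_gf'|\le\|A_g\|_{\mathrm{op}}.\tag{12}$$

For $n=1$ and $g=e^{i\varphi a}$, call this matrix $A(\varphi)$. After multiplying its rows and columns by phases, it is the average of the identity and a weighted cyclic shift. The product of the weights is $e^{\pm i\varphi\chi}$. Its singular values are therefore
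$$|1+z|/2,\qquad\text{where } z^m=e^{i\varphi\chi}.\tag{13}$$
Define $A'(\varphi)$, $m'$ and $\chi'$ in the same way for $\mathcal E'$.

Put $\vartheta=\pi/(\chi\chi')$ and $g_t(s)=e^{i\vartheta F}f_3f_4$. Let $P$ be the probability of the event. Since $F$ is constant on it, (12) gives $P\le\mathbb E_t\|A_{g_t}\|_{\mathrm{op}}$. Hence, for each integer $\ell\ge1$,
$$P^{2\ell}\le\mathbb E_t\operatorname{tr}\big(A_{g_t}A_{g_t}^*\big)^\ell.$$

Expand the trace. It is $4^{-\ell n}$ times a sum over $n$-tuples $(\omega_1,\dots,\omega_n)$ of closed walks of length $2\ell$ in $\mathcal E$, each starting on the left. The alternating sum of the labels along a closed walk $\omega$ is $\chi w(\omega)$, where $w(\omega)$ is its winding number for a suitable orientation. For a fixed tuple of walks, the term to be averaged over $t$ is thus
$$\prod_{j=1}^n e^{i\pi w(\omega_j)a(t_j)/\chi'}$$
times a function of $x(t)$ and a function of $y(t)$, both bounded by one. By (12) for $\mathcal E'$, the average has absolute value at most $\prod_j\|A'(\pi w(\omega_j)/\chi')\|_{\mathrm{op}}$. By (13), each factor is $1$ for even winding and $\cos(\pi/2m')$ for odd winding. Consequently,
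$$P^{2\ell}\le\Big(Q_{\mathrm{even}}+Q_{\mathrm{odd}}\cos\frac\pi{2m'}\Big)^n,\tag{14}$$
where $4^\ell Q_{\mathrm{even}}$ and $4^\ell Q_{\mathrm{odd}}$ count the closed walks of even and odd winding.

By (13), as $\ell\to\infty$,
$$Q_{\mathrm{even}}+Q_{\mathrm{odd}}=\operatorname{tr}\big(A(0)A(0)^*\big)^\ell\to1,$$
$$Q_{\mathrm{even}}-Q_{\mathrm{odd}}=\operatorname{tr}\big(A(\pi/\chi)A(\pi/\chi)^*\big)^\ell\to0.$$
The base in (14) tends to $(1+\cos(\pi/2m'))/2<1$. Fixing a large enough $\ell$ proves the lemma. ∎

*Proof of Theorem 4.* Suppose that no $c$ works. Then there is a sequence of encoders whose shares have entropy at most $h$, whose leakage tends to zero, and whose protocols have transcript entropy per coordinate tending to zero.

**A limiting encoder.** Label the values of each share by positive integers, in decreasing order of probability under a uniform bit. The label $j$ has probability at most $1/j$, so the expected logarithm of the label is at most $h$. The joint laws of the bit and its shares are therefore tight. A subsequence converges in $\ell_1$, and the limiting encoder is Shannon secret.

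**Two unbalanced cycles.** Partition the servers into four groups $S_1,\dots,S_4$ of size at most $T$, some possibly empty. Form a bipartite multigraph whose vertices are the possible shares of $S_1$ and of $S_2$. For each pair $(a,c)$ of positive probability under the limiting encoder, draw an edge from $c_{S_1}$ to $c_{S_2}$ with label $a$.

If no cycle were unbalanced, we could propagate values along a spanning forest to get real functions $X,X'$ with $X(c_{S_1})+X'(c_{S_2})=a$ on every edge. This contradicts Lemma 1. So there is an unbalanced cycle $\mathcal E$. Likewise, the groups $S_3,S_4$ give an unbalanced cycle $\mathcal E'$. There is $\gamma>0$ such that every edge of both cycles has probability at least $\gamma$ under all sufficiently late encoders in the subsequence.

**The entropy bound.** For such an encoder, the joint law of a bit and its shares dominates $\gamma$ times the uniform law on either cycle. We can therefore generate the inputs as follows. Each of the $N$ positions is independently *active* with probability $\gamma^2$. At an active position, the two bits and their shares are given by a uniform element of $\mathcal E\times\mathcal E'$. Inactive positions are drawn from the residual law.

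Condition on the active set, on everything at the inactive positions, and on the coins. Let $n$ be the number of active positions. In a broadcast protocol, the event that a given transcript occurs is an intersection of events, each determined by one server's shares. It therefore has the form in Lemma 6. The transcript determines the inner product, so $F$ is constant on this event.

Every transcript thus has conditional probability at most $2^{-c_0n}$. The entropy of the transcript is at least $c_0\,\mathbb En=c_0\gamma^2N$, which contradicts the choice of the sequence. ∎
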